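\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\IV}{\mathsf{V}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Nor}{\operatorname{Nor}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\ang}{\operatorname{ang}}
\newcommand{\nul}{\nu_{\mathrm{local}}}
\renewcommand{\labelitemi}{$\diamond$}

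\title{Size-Free Sensitivity Bounds and Violation Certificates\\ for Linear Predict-Then-Optimize Pipelines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local violation certificate of a linear decision pipeline is computed from the inverse of an optimal basis, and it is valid only while that basis stays optimal. In a large model the inverse can be huge and the basis region tiny. We ask whether such a model is really harder to certify, and show that it can be so only at a small set of inputs and prices of the audited quantity. First, for a Gaussian input and Gaussian prices, we determine the exact supremum, over all linear programs, of the expected sum of squared $j\times j$ minors of the sensitivity matrix. It is $(2\pi)^{-j}$ times the product of the $j$-th intrinsic volumes of the range of the shadow prices and the range of the audited quantities. The constraint matrix is arbitrary and is not perturbed. Second, we give a closed-form bound on the violation rate that survives any number of basis changes. Thirty optimization solves produce it with $99\%$ confidence, however rare the violation and however large the model. The safety margin it requires is, in mean square over inputs and prices, within a constant factor of the best possible uniform guarantee.
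\end{abstract}

\section{Introduction.}

A forecast sets the right-hand side of a linear program (LP), the LP returns a decision, and an auditor asks how likely it is that forecast error pushes some function of the decision, such as total emissions, over a cap. \citet{BC} answer this question with one solve. The optimal basis gives a sensitivity vector $a$, and under Gaussian error with covariance $\Sigma$ the violation rate is $\Phi(-\text{margin}/\sqrt{a^\top\Sigma a})$, up to the probability of leaving the basis region. They point out that the size of the LP enters the computation only through that solve.

Size can still enter the answer, in two ways:
\begin{enumerate}
\item \emph{Conditioning.} The vector $a$ comes from the inverse of a basis matrix, and the worst basis of a large model can be nearly singular.
\item \emph{Fragmentation.} Basis regions shrink as a model gains detail. Once they are smaller than the noise, the exit probability is close to one and the certificate says nothing.
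\end{enumerate}
We ask how much harm these effects can do when the physical scales of the pipeline are held fixed. \emph{Given only the range of the audited quantity and the range of the shadow prices, how sensitive can a pipeline be, and how much margin is needed to certify it?}

For a single cost vector there is no useful bound. The picture changes when the audited quantity carries a price in the objective, as emissions do in a carbon market. The optimal cost is then convex in the input and concave in the price, and $a$ is its mixed second derivative. We show that this structure limits the total sensitivity of all bases together, and we compute the limit exactly.

\paragraph{Related Work.}
\citet{BC} leave the regime of many basis regions open. \citet{KTM} prove an emissions exceedance bound for strictly convex network dispatch under subgaussian errors. It also contains the region exit probability, and on their 57-bus system it gives no $95\%$ threshold once the forecast error exceeds about $0.4\%$ of load. \citet{LRR} enlarge the validity region by searching through neighboring bases with the same sensitivity. Our certificate has no basis-exit term and enumerates no bases.

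Worst-case sensitivity bounds depend on the conditioning or the subdeterminants of the constraint matrix \citep{Hof,CGST}, and the smoothed condition bounds of \citet{DST} perturb that matrix. Closer to our model, \citet{BBHK} keep the matrix fixed, randomize the right-hand side and an auxiliary objective, and bound the number of simplex pivots through a mean width. \citet{Fri} bounds stability radii over $0/1$ polytopes under random costs.

A convex--concave function defines a monotone map \citep{Roc}. The area estimate of \citet{AA} for monotone graphs therefore already yields square integrability of the minors we study, with constants that depend on the dimensions. We obtain the exact constants, which do not. Our proof combines the representation of mixed volumes by Jacobians of gradient maps \citep{ADM} with the additivity of ranges of monotone maps \citep{BH}; see \citet{CLM} for Steiner formulas for convex functions. Testing a convex constraint under amplified noise is an idea of \citet{NS}, and the dilation inequality we use for it is due to \citet{LS}. The safe set of a pipeline is not convex, so we first pass to a value-function constraint, as is customary in bilevel programming \citep{YZ}. The new part of the certificate is the proof that this relaxation loses little, uniformly over all LPs.

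\medskip
Our contributions are the following:
\begin{itemize}
\item We bound the mean square of the minors of every order of the sensitivity matrix (Theorem~\ref{thm:minors}). The constants are best possible for every pair of ranges, and no higher moment is bounded (Theorem~\ref{thm:sharp}).
\item We give a certificate that is valid at every input and price, with confidence $1-\beta$, from $\lceil 6\log(1/\beta)\rceil+2$ solves (Proposition~\ref{prop:valid}).
\item We prove that, in root mean square, it certifies a rate $\nu$ at noise level $\sigma$ with a margin of order $\sigma\sqrt{\log(1/\nu)}$. The constant depends on the pipeline only through the two ranges, and this dependence is optimal (Theorem~\ref{thm:margin}).
\end{itemize}

\section{Problem Setting.}

\subsection{Priced Pipeline.}

The input $x\in\RR^p$ enters through an affine predictor $\theta(x)=Bx+b$. The decision is $z\in\RR^m$, the audited quantities are $Wz\in\RR^q$, and $t\in\RR^q$ is their price. The pipeline solves
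\begin{equation}\label{eq:lp}
v(x,t):=\min\{c_t^\top z:\ Az\le\theta(x)\},\qquad c_t:=c+W^\top t .
\end{equation}
The choice $W=I$ audits the whole decision.

\begin{assumption}[Bounded ranges]\label{ass}
The matrix $A$ has rank $m$, and $v$ is finite everywhere. There are compact convex sets $Y\subset\RR^p$ and $Z\subset\RR^q$ with $\nabla_xv\in Y$ and $\nabla_tv\in Z$ almost everywhere.
\end{assumption}

Thus $Y$ contains the shadow prices of the inputs and $Z$ contains the audited quantities. The assumption holds whenever the physical decision lies in a polytope and the predicted constraints may be broken at a linear penalty, as with load shedding. It is in force throughout, and we assume no non-degeneracy. We write $h_Y(u)=\max_{y\in Y}y^\top u$ for the support function and $\omega(Y)=\EE\, h_Y(\eta)$, $\eta\sim\CN(0,I)$, for the Gaussian width.

\begin{remark}[Only relevant prices count]
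Let $q=1$ and $W=w^\top$, and suppose that $0\le w^\top z\le R$ for all feasible decisions. If only prices in $(0,\tau)$ matter, add a variable $\zeta\in[0,R]$, audit $\zeta$, and minimize $c^\top z+t\zeta+\tau(w^\top z-\zeta)_+$. Nothing changes for $t\in(0,\tau)$, while the value becomes $v(x,0)+tR$ for $t\le0$ and $v(x,\tau)$ for $t\ge\tau$. Hence $Y$ need only cover the prices in $[0,\tau]$.
\end{remark}

\subsection{Sensitivity and Violation Rate.}

A basis $\CB$ is primal feasible on a polyhedron $\CX_\CB$ of inputs and dual feasible on a polyhedron $\CT_\CB$ of prices. Call $x$ \emph{regular} if it lies on the boundary of no $\CX_\CB$, and $t$ \emph{regular} if it lies on the boundary of no $\CT_\CB$. Almost all inputs and prices are regular. The \emph{sensitivity matrix} at a regular pair with optimal basis $\CB$ is
\[
J(x,t):=WA_\CB^{-1}B_\CB\in\RR^{q\times p}.
\]
For $W=I$ this is the matrix $C_0$ of \citet{BC}. For $W=w^\top$ it is their $a^\top$.

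\begin{lemma}[Saddle structure]\label{lem:saddle}
The function $v$ is Lipschitz, convex in $x$ and concave in $t$, and $v(x+u,t)-v(x,t)\le h_Y(u)$. For regular $t$, the gradient $f(x,t):=\nabla_tv(x,t)$ exists for all $x$, equals $Wz$ for every optimal $z$, and is continuous and piecewise affine in $x$. For regular $x$, the gradient $y(x,t):=\nabla_xv(x,t)$ exists for all $t$ and is continuous and piecewise affine in $t$. Near a regular pair, $v$ is smooth, $\partial f/\partial x=J$ and $\partial y/\partial t=J^\top$.
\end{lemma}

\begin{proof}
Convexity and concavity are standard. The finitely many closed sets $\CX_\CB\times\CT_\CB$ cover $\RR^{p+q}$, and on each of them $v=c_t^\top A_\CB^{-1}\theta_\CB(x)$. So $v$ is locally Lipschitz, and Assumption~\ref{ass} gives the global bounds. A regular $t$ is the center of a ball that meets the boundary of no $\CT_\CB$. On this ball $v(x,\cdot)$ is affine for every $x$. Hence $f(x,t)$ is a vector of difference quotients of $v$ and is continuous in $x$. It equals $Wz$ because $Wz$ is a supergradient of $v(x,\cdot)$. The argument for $y$ is symmetric, and the formula for $v$ gives the remaining claims.
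\end{proof}

For one audited quantity $w^\top z$, a cap $\gamma$ and a deployed input $x_0$, the \emph{local violation rate} is
\[
\nul(\gamma):=P\bigl(w^\top z(X)\ge\gamma\bigr),\qquad X\sim\CN(x_0,\Sigma),\quad\Sigma\succ0,
\]
where $z(X)$ is any measurable choice of optimal solution at the price $t$.

\section{Obstructions at a Fixed Price.}

We first show that Assumption~\ref{ass} says almost nothing about any one price.

\begin{proposition}[Arbitrary response]\label{prop:fixed}
Let $\psi:[-L,L]\to[0,1]$ be continuous and piecewise affine. There is a pipeline with $p=q=1$, $Y=[-1,1]$ and $Z=[0,1]$ whose audited quantity at the price $t=0$ equals $\psi(x)$ on $[-L,L]$.
\end{proposition}

\begin{proof}
Let $x_i$ be the breakpoints of $\psi$, including $\pm L$. Over probability vectors $z$, minimize
\[
\textstyle\sum_i z_i\bigl(x_i^2/(4L)+t\psi(x_i)\bigr)+\bigl|x-\sum_iz_ix_i\bigr| .
\]
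The ranges are as stated. At $t=0$, strict convexity of the parabola shows that the only cheapest way to obtain $\sum_iz_ix_i=u$ is to mix the breakpoints adjacent to $u$. The resulting cost has slope at most $1/2$ in absolute value, so $u=x$ is optimal and $\sum_iz_i\psi(x_i)=\psi(x)$.
\end{proof}

Take $\psi$ to be a zigzag between $0$ and $1$ whose period is far below the noise level. The cap $0.9$ is then violated about one time in ten, even from inputs where $\psi=0$. A margin that shrinks with the noise can therefore be guaranteed only at most prices, not at all of them.

\section{Geometry of the Sensitivity Matrix.}

Let $\|\wedge^jJ\|^2$ be the sum of the squared $j\times j$ minors of $J$. For $j=1$ this is $\|J\|_F^2$. The intrinsic volumes $\IV_j(Y)$ are defined by Steiner's formula
\[
\vol(Y+r\BB^p)=\sum_{j=0}^p\IV_j(Y)\,|\BB^{p-j}|\,r^{p-j},
\]
where $\BB^n$ is the unit ball of $\RR^n$ and $|\BB^n|$ is its volume. They do not depend on the ambient dimension, they are continuous in $Y$, and $\IV_1(Y)=\sqrt{2\pi}\,\omega(Y)$. We also use the following fact. For compact convex sets $\CC,L_1,L_2$, the volume of $\CC+\alpha_1L_1+\alpha_2L_2$ is a polynomial in $\alpha_1,\alpha_2\ge0$ whose coefficients, being positive multiples of mixed volumes, are monotone in $\CC$ under inclusion \citep[Chapters 4 and 5]{Sch}.

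\subsection{An Upper Bound for All Minors.}

A map $T:\RR^n\to\RR^n$ is \emph{monotone} if $(T(u)-T(u'))^\top(u-u')\ge0$ for all $u,u'$. Let $\CC(T)$ be the closed convex hull of its range. The next lemma collects classical facts \citep{BH,AA} in the case we need.

\begin{lemma}[Ranges]\label{lem:range}
If $T$ and $T'$ are bounded, Lipschitz and monotone, then $\CC(T+T')=\CC(T)+\CC(T')$ and $\int_{\RR^n}\det\nabla T=\vol\CC(T)$.
\end{lemma}

\begin{proof}
Monotonicity gives $(T(su)-T(u'))^\top(u-u'/s)\ge0$ for $s>0$. Letting $s\to\infty$ and taking the supremum over $u'$ shows that $h_{\CC(T)}(u)=\lim_{s\to\infty}u^\top T(su)$. This is additive in $T$, which proves the first claim.

Let $\xi$ be interior to $\CC(T)$. For $\varepsilon>0$, Brouwer's theorem gives $u_\varepsilon$ with $T(u_\varepsilon)+\varepsilon u_\varepsilon=\xi$. By monotonicity,
\[
(T(u')-\xi)^\top u_\varepsilon\le(T(u')-T(u_\varepsilon))^\top u'\le2\|T\|_\infty\|u'\|\qquad\text{for all }u'.
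\]
Finitely many of the vectors $T(u')-\xi$ positively span $\RR^n$, so $u_\varepsilon$ stays bounded as $\varepsilon\to0$. A limit point solves $T(u)=\xi$. Thus the range of $T$ has the same volume as $\CC(T)$.

By continuity and monotonicity, $T(u)=\xi$ holds exactly when $(T(u')-\xi)^\top(u'-u)\ge0$ for all $u'$. So the fibers of $T$ are convex. By the area formula almost every fiber is locally finite, and hence has at most one point. Finally, $\det\nabla T\ge0$ because the symmetric part of $\nabla T$ is positive semidefinite. The area formula now gives the second claim.
\end{proof}

\begin{theorem}[Size-free sensitivity]\label{thm:minors}
Let $1\le j\le\min(p,q)$. For all $r_1,r_2>0$,
\begin{equation}\label{eq:balls}
\int_{r_1\BB^p\times r_2\BB^q}\|\wedge^jJ\|^2\,dx\,dt\le|\BB^{p-j}|\,r_1^{p-j}\,|\BB^{q-j}|\,r_2^{q-j}\;\IV_j(Y)\,\IV_j(Z).
\end{equation}
If $x$ and $t$ are independent standard Gaussian vectors, then
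\begin{equation}\label{eq:gauss}
\EE\|\wedge^jJ\|^2\le\frac{\IV_j(Y)\,\IV_j(Z)}{(2\pi)^j}.\qquad\text{In particular,}\quad\EE\|J\|_F^2\le\omega(Y)\,\omega(Z).
\end{equation}
\end{theorem}

By a change of variables, \eqref{eq:gauss} holds for Gaussians with any means and with covariances $\sigma_x^2I$ and $\sigma_t^2I$, after dividing the right-hand side by $(\sigma_x\sigma_t)^j$.

\begin{proof}
Mollifying $v$ keeps it convex--concave with gradient in $Y\times Z$, and the mixed Hessians converge to $J$ at regular pairs. By Fatou's lemma it suffices to prove \eqref{eq:balls} for smooth $v$ with bounded Hessian, where $J$ is the mixed Hessian. Set $T=(\nabla_xv,-\nabla_tv)$, so that
\[
H:=\nabla T=\begin{pmatrix}\nabla_x^2v&J^\top\\-J&-\nabla_t^2v\end{pmatrix}.
\]
The symmetric part of $H$ is positive semidefinite. Hence $T$ is monotone, and the principal minors of $H$ are nonnegative in every orthonormal basis. Let $\pi_1$ and $\pi_2$ be the Euclidean projections of $\RR^{p+q}$ onto $L_1=r_1\BB^p\times\{0\}$ and $L_2=\{0\}\times r_2\BB^q$. They are bounded Lipschitz gradients of convex functions. For $\alpha_1,\alpha_2\ge0$, Lemma~\ref{lem:range} gives
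\begin{equation}\label{eq:poly}
\int_{\RR^{p+q}}\det(H+\alpha_1\nabla\pi_1+\alpha_2\nabla\pi_2)=\vol\bigl(\CC(T)+\alpha_1L_1+\alpha_2L_2\bigr).
\end{equation}
We compare the coefficients of $\alpha_1^{p-j}\alpha_2^{q-j}$.

\emph{Right-hand side.} Since $\CC(T)\subseteq Y\times(-Z)$, the coefficient is at most the corresponding one in $\vol(Y+\alpha_1r_1\BB^p)\vol(-Z+\alpha_2r_2\BB^q)$. By Steiner's formula, that is the right-hand side of \eqref{eq:balls}.

\emph{Left-hand side.} We use the expansion in principal submatrices
\begin{equation}\label{eq:expand}
\det(H+\operatorname{diag}(d))=\sum_{I}\det H_{II}\prod_{i\notin I}d_i .
\end{equation}
Almost everywhere, $\nabla\pi_1$ and $\nabla\pi_2$ are symmetric positive semidefinite and act on complementary coordinate blocks. So they are diagonal in a common orthonormal basis. By \eqref{eq:expand}, the integrand in \eqref{eq:poly} is a polynomial in $\alpha_1,\alpha_2$ with nonnegative coefficients. Each coefficient is therefore integrable, and restricting it to $r_1\BB^p\times r_2\BB^q$ can only lower its integral.

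In the interior of that set, $\nabla\pi_1$ and $\nabla\pi_2$ are the two coordinate projections. There the coefficient is $\sum_I\det H_{II}$, over the sets $I$ made of $j$ input indices and $j$ price indices. Write $H_{II}=S+Q$ with $S$ symmetric positive semidefinite and $Q$ skew-symmetric. Applying \eqref{eq:expand} to $Q$ in an eigenbasis of $S$ gives $\det H_{II}\ge\det Q$, and $\det Q$ is the square of the corresponding $j\times j$ minor of $J$. Summing over $I$ proves \eqref{eq:balls}.

For \eqref{eq:gauss}, write the Gaussian density as $(2\pi)^{-p/2}\int_0^\infty\mathbf 1[\|x\|\le r]\,re^{-r^2/2}dr$, and likewise for $t$. Then use $\int_0^\infty|\BB^{p-j}|r^{p-j}\,re^{-r^2/2}dr=(2\pi)^{(p-j)/2}$.
\end{proof}

\subsection{Sharpness.}

\begin{theorem}[Exact constants]\label{thm:sharp}
For all compact convex $Y$ and $Z$ and every $j$, the supremum of $\EE\|\wedge^jJ\|^2$ over pipelines satisfying Assumption~\ref{ass} equals the right-hand side of \eqref{eq:gauss}. When it is positive, the supremum of $\EE\|\wedge^jJ\|^{2+\delta}$ is infinite for every $\delta>0$.
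\end{theorem}

\begin{proof}
By approximation from inside we may assume that $Y$ and $Z$ are polytopes. For $\Gamma\in\RR^{p\times q}$ and $\varepsilon>0$, let
\[
v(x,t)=\min_{\zeta\in Z}\max_{y\in Y}\ y^\top x+t^\top\zeta-\varepsilon y^\top\Gamma\zeta .
\]
With one epigraph variable and one constraint per vertex of $Y$, this is an LP of the form \eqref{eq:lp} that audits $\zeta$ and satisfies Assumption~\ref{ass}.

Let $F$ and $F'$ be $j$-dimensional faces of $Y$ and $Z$, with outer normal cones $\Nor F$ and $\Nor F'$. Let the columns of $U$ and $U'$ be orthonormal bases of their direction spaces. Choose $\Gamma$ generic, so that $\Lambda=U^\top\Gamma U'$ is invertible for every such pair. On the set
\[
\mathcal R_{F,F'}=(\Nor F+\varepsilon\Gamma\ri F')\times(\varepsilon\Gamma^\top\ri F-\Nor F')
\]
there are $y\in\ri F$ and $\zeta\in\ri F'$ with $x-\varepsilon\Gamma\zeta\in\Nor F$ and $\varepsilon\Gamma^\top y-t\in\Nor F'$. These are the conditions for a saddle point. At a regular pair every saddle point equals $\nabla v$, so the sets $\mathcal R_{F,F'}$ are disjoint up to null sets. On $\mathcal R_{F,F'}$ we have $U^\top x=\varepsilon U^\top\Gamma\zeta$, and hence
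\[
J=U'(\varepsilon\Lambda)^{-1}U^\top,\qquad\|\wedge^jJ\|^2=\varepsilon^{-2j}(\det\Lambda)^{-2}.
\]

Let $\ang F$ be the external angle of $F$, that is, the standard Gaussian measure of $\Nor F$ within its span. The map $(n,\zeta)\mapsto n+\varepsilon\Gamma\zeta$ is injective on $\Nor F\times F'$, with Jacobian $\varepsilon^j|\det\Lambda|$. As $\varepsilon\to0$, the first factor of $\mathcal R_{F,F'}$ therefore has Gaussian measure
\[
(1+o(1))\,\varepsilon^j|\det\Lambda|\,\vol_j(F')\,(2\pi)^{-j/2}\ang F .
\]
The same holds for the second factor, with $F$ and $F'$ exchanged. The powers of $\varepsilon$ and $\det\Lambda$ cancel, leaving
\[
\liminf_{\varepsilon\to0}\EE\|\wedge^jJ\|^2\ge(2\pi)^{-j}\sum_F\vol_j(F)\ang F\ \sum_{F'}\vol_j(F')\ang F' .
\]
The two sums are $\IV_j(Y)$ and $\IV_j(Z)$ \citep[Section 4.2]{Sch}. A single pair of faces contributes order $\varepsilon^{-j\delta}$ to the moment of order $2+\delta$.
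\end{proof}

In the single-basis analysis, the audited vector has covariance $J\Sigma J^\top$. Having all orders $j$ lets us bound its whole spectrum.

\begin{corollary}[Spectral decay]\label{cor:spec}
Let $x$ and $t$ be independent standard Gaussians, $\Sigma\preceq\sigma^2I$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $j$ at once, the $j$-th largest eigenvalue of $J\Sigma J^\top$ is at most $15\,\sigma^2\omega(Y)\omega(Z)/(\delta j^2)$.
\end{corollary}

The proof is in the Appendix.

\section{Violation Certificate Across Basis Regions.}

Theorem~\ref{thm:minors} controls conditioning, and we now turn to fragmentation. From here on $q=1$, $W=w^\top$ and $a=J^\top$. Let $R$ be the length of the interval $Z$, and put
\[
K:=R\,\omega(Y).
\]
Define $\kappa_x(\zeta)=\min\{c^\top z:Az\le\theta(x),\ w^\top z=\zeta\}$. This is a convex piecewise affine function on a closed interval, and $v(x,t)=\min_\zeta\{\kappa_x(\zeta)+t\zeta\}$. Letting $t\to\pm\infty$ shows that the interval lies in $Z$. Its upper endpoint is a bounded concave function of $x\in\RR^p$, hence a constant $\zeta_+$. Likewise its lower endpoint is a constant $\zeta_-$.

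There are finitely many irregular prices. The function $f(x,\cdot)$ is constant between them and decreases from $\zeta_+$ to $\zeta_-$. We write $\mu_x$ for the measure of its downward jumps, which has total mass at most $R$.

\subsection{Closed-Form Bound on the Violation Rate.}

Fix $x_0$ and $t$, and let $y_0$ be a subgradient of $v(\cdot,t)$ at $x_0$, read from the optimal multipliers. In place of the basis region we use the set on which the optimal cost is nearly affine:
\[
\CX_D:=\{x:\Delta(x)\le D\},\qquad\Delta(x):=v(x,t)-v(x_0,t)-y_0^\top(x-x_0)\ge0 .
\]
This set is convex, and it may contain any number of basis regions. Algorithm~\ref{alg} chooses $D$ so that the input rarely leaves $\CX_D$, and then finds an affine upper bound for the audited quantity there. It does not need to know $Y$ or $Z$.

\begin{algorithm}[ht]
\caption{Multi-Region Violation Certificate}\label{alg}
\begin{algorithmic}[1]
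\Require input $x_0$, price $t$, covariance $\Sigma$, amplification $k\ge1$, number of probes $N\ge1$
\State Solve \eqref{eq:lp} at $x_0$ to obtain $v(x_0,t)$, $y_0$ and the audited value $f_0$
\State Draw independent $\eta_1,\dots,\eta_N\sim\CN(0,I)$; \ $D\gets\max_i\Delta(x_0+k\Sigma^{1/2}\eta_i)$ \Comment{$N$ solves}
\State Solve $\max\{w^\top z:\ Az\le\theta(x_0),\ c_t^\top z\le v(x_0,t)+D\}$; call its value $f_0+\hat u$ and its optimal multipliers $(\lambda,\lambda_0)\ge0$
\State $\hat a\gets B^\top\lambda+\lambda_0y_0$; \quad $\hat s\gets\sqrt{\hat a^\top\Sigma\hat a}$; \quad $M\gets\hat u+k\hat s$
\State \textbf{return} offset $\hat u$, normal $\hat a$ and margin $M$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Validity]\label{prop:valid}
Fix any $x_0$ and $t$, and let $N\ge6\log(1/\beta)$. With probability at least $1-\beta$ over the probes, for all $\gamma>f_0+\hat u$,
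\begin{equation}\label{eq:cert}
\nul(\gamma)\le\Phi\Bigl(-\frac{\gamma-f_0-\hat u}{\hat s}\Bigr)+\Phi(-k),
\end{equation}
where the first term is zero if $\hat s=0$. In particular, $\nul(\gamma)\le2\Phi(-k)$ for all $\gamma>f_0+M$.
\end{proposition}

\begin{proof}
The LP in Step 3 is feasible and bounded, and its multipliers satisfy $A^\top\lambda+\lambda_0c_t=w$. If $x\in\CX_D$ and $z$ is optimal at $x$, then
\begin{equation}\label{eq:major}
w^\top z\le\lambda^\top\theta(x)+\lambda_0\bigl(v(x_0,t)+y_0^\top(x-x_0)+D\bigr)=f_0+\hat u+\hat a^\top(x-x_0),
\end{equation}
where the equality is strong duality. It remains to show that $P(X\notin\CX_D)\le\Phi(-k)$.

Let $C=\{\eta:\Delta(x_0+k\Sigma^{1/2}\eta)\le D\}$. Its standard Gaussian measure is the distribution function of a probe value, evaluated at the largest of $N$ independent copies. This is below $\Phi(1)$ with probability at most $\Phi(1)^N\le e^{-N/6}\le\beta$. Otherwise the closed convex set $C$ contains $\BB^p$, since if it did not it would lie in a half-space of measure below $\Phi(1)$. Convexity then gives $kC\supseteq C+(k-1)\BB^p$. By the Gaussian isoperimetric inequality \citep{Bor}, the $r$-neighborhood of a set of measure at least $\Phi(1)$ has measure at least $\Phi(1+r)$. Hence $P(X\in\CX_D)=P(\eta\in kC)\ge\Phi(k)$.
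\end{proof}

If $(x_0,t)$ is regular and all probes stay in the basis region, then $D=\hat u=0$ and \eqref{eq:major} forces $\hat a=a$. The first term of \eqref{eq:cert} is then exactly the formula of \citet{BC}. Their $\Omega(1/\nu)$ sampling lower bound does not apply here, because the probes are amplified and report costs.

\subsection{Size of the Certified Margin.}

A valid certificate is useful only if $M$ is small. The difficulty is that a tiny cost allowance $D$ can buy a large increase $\hat u$ when the LP is close to a tie. The first lemma charges this increase to the jumps of $f$. Its proof is a form of the sweeping-tangent argument for areas \citep{AM}.

\begin{lemma}[Near-optimal decisions]\label{lem:sweep}
Fix $x$, let $g:\RR\to[0,\infty)$ be Lipschitz, and for regular $t$ set
\[
u(t)=\max\{\zeta:\kappa_x(\zeta)+t\zeta\le v(x,t)+g(t)\}-f(x,t).
\]
Then $\int u^2\,dt\le4\int g\,d\mu_x+4\int (g')^2\,dt$.
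\end{lemma}

\begin{proof}
We drop $x$ from the notation. Let
\[
\ell(t,\zeta)=v(t)+g(t)-\kappa(\zeta)-t\zeta,\qquad\Psi(t)=\int_{f(t)}^{\zeta_+}\ell(t,\zeta)_+\,d\zeta\ge0 .
\]
Both $\Psi$ and $u$ vanish for very negative $t$, where $f=\zeta_+$. For regular $t$, the function $\ell(t,\cdot)$ is concave with unique maximizer $f(t)$. So it decreases strictly on $[f,\zeta_+]$, and there it is nonnegative exactly on $[f,f+u]$. Between irregular prices, $f$ is constant, $v'=f$ and $\Psi$ is Lipschitz. Thus almost everywhere
\[
\Psi'=\int_f^{f+u}(f+g'-\zeta)\,d\zeta=g'u-\frac{u^2}{2}\le(g')^2-\frac{u^2}{4}.
\]
At an irregular price, $\ell(t,\zeta)=g(t)$ for $\zeta$ between $f(t+)$ and $f(t-)$, so $\Psi$ jumps by $g(t)\mu(\{t\})$. Integrating up to any large $\tau$ gives
\[
0\le\Psi(\tau)\le\int g\,d\mu+\int(g')^2\,dt-\frac14\int_{-\infty}^\tau u^2\,dt .\qedhere
\]
\end{proof}

The second lemma bounds quantities of both kinds at once. For $\rho\in[0,1)$, let $P_\rho\varphi(x)=\EE\,\varphi(\rho x+\sqrt{1-\rho^2}\,\eta)$ be the Ornstein--Uhlenbeck operator, acting on the input variable. It preserves standard Gaussian means and multiplies the Hermite component of degree $n$ by $\rho^n$. For $x\sim\CN(0,I)$, define
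\[
G(x,t)=P_\rho v(x,t)-v(x,t)+(1-\rho)h_Y(x),\qquad\mathcal E_\rho(t)=\EE\bigl[f(x,t)\,(f-P_\rho f)(x,t)\bigr].
\]

\begin{lemma}[Total sensitivity]\label{lem:energy}
The functions $G$ and $\mathcal E_\rho$ are nonnegative, and
\begin{equation}\label{eq:energy}
\EE\int G(x,t)\,d\mu_x(t)+\int\mathcal E_\rho(t)\,dt\le(1-\rho)K .
\end{equation}
Moreover, $\int\EE\|a(x,t)\|^2\,dt\le K$.
\end{lemma}

\begin{proof}
Jensen's inequality and Lemma~\ref{lem:saddle} give $P_\rho v(x,t)\ge v(\rho x,t)\ge v(x,t)-(1-\rho)h_Y(x)$, so $G\ge0$. If $f_n$ are the Hermite components of $f(\cdot,t)$, then $\mathcal E_\rho=\sum_n(1-\rho^n)\EE f_n^2\ge0$.

Let $(-\tau,\tau)$ contain all irregular prices. Outside this interval $f$ is constant in $x$, so $\mathcal E_\rho=0$. Since $\partial_tG=P_\rho f-f$, integration by parts gives
\[
\int G\,d\mu_x=\zeta_+G(x,-\tau)-\zeta_-G(x,\tau)-\int_{-\tau}^\tau f\,(f-P_\rho f)\,dt .
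\]
For every $t$ we have $\EE\,G(x,t)=(1-\rho)\omega(Y)$, so taking expectations proves \eqref{eq:energy}. For regular $t$ the function $f(\cdot,t)$ is Lipschitz with gradient $a$. Hence $\mathcal E_\rho/(1-\rho)$ increases to $\sum_nn\,\EE f_n^2=\EE\|a\|^2$ as $\rho\uparrow1$, and monotone convergence gives the last claim.
\end{proof}

We can now state the guarantee. The deployed input is drawn from a standardized Gaussian population, so $\sigma$ measures the forecast error relative to the spread of the inputs.

\begin{theorem}[Size-free margin]\label{thm:margin}
Let $x_0\sim\CN(0,I)$.
\begin{enumerate}
\item[(i)] For every pipeline and every $\Sigma\preceq\sigma^2I$, the margin returned by Algorithm~\ref{alg} satisfies
\[
\int_\RR\EE\,M^2\,dt\le30N\,k^2\sigma^2K ,
\]
where the expectation is over $x_0$ and the probes. Hence, if $t$ is independent of these and has density at most $\varphi$, then $M\le k\sigma\sqrt{30N\varphi K/\delta}$ with probability at least $1-\delta$.
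\item[(ii)] Let $k\ge2$ and $\Sigma=\sigma^2I$, and let $M^*=\inf\{M'\ge0:\nul(f_0+M')\le2\Phi(-k)\}$ be the margin that is truly needed. For every $Y$ and $R$ there is a pipeline with
\[
\int_\RR\EE\,(M^*)^2\,dt\ge\tfrac15\,k^2\sigma^2K\qquad\text{for all small }\sigma .
\]
\end{enumerate}
\end{theorem}

To certify a rate $\nu\le1/2$ it suffices to take $k=\sqrt{2\log(1/\nu)}$. By part (ii), even exact knowledge of the violation rate could improve the uniform bound in (i) only by a factor $O(N)$.

\begin{proof}
\emph{Reduction to isotropic noise.} Put $S=\Sigma^{1/2}/\sigma$ and write $x_0=\bar x+Sx'$, with independent $\bar x\sim\CN(0,I-S^2)$ and $x'\sim\CN(0,I)$. Condition on $\bar x$ and regard $x'$ as the input. The noise covariance becomes $\sigma^2I$, the margin $M$ is unchanged, and $Y$ becomes $SY$. Jensen's inequality gives $\omega(SY)\le\omega(Y)$. So we may assume $\Sigma=\sigma^2I$. We write $x=x_0$, which is almost surely regular, put $r=k\sigma$, and use the same probes for all $t$.

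\emph{The normal.} Suppose $\lambda_0>0$, and put $h=1/\lambda_0$. Then $c_{t-h}+A^\top(h\lambda)=0$, and $h\lambda$ is complementary to the optimal solution of Step 3. So $h\lambda$ is an optimal multiplier of \eqref{eq:lp} at the price $t-h$, which gives $y(x,t-h)=-hB^\top\lambda$. By Lemma~\ref{lem:saddle},
\begin{equation}\label{eq:pass}
\hat a=\frac{y(x,t)-y(x,t-h)}{h}=\frac1h\int_{t-h}^ta(x,t')\,dt' .
\end{equation}
If $\lambda_0=0$, then $\lambda^\top\theta(x')\ge\zeta_+$ for all $x'\in\RR^p$ by weak duality, so $\hat a=B^\top\lambda=0$. In both cases $\|\hat a\|$ is at most the one-sided Hardy--Littlewood maximal function of $\|a(x,\cdot)\|$. That maximal operator has norm $2$ on $L^2(\RR)$ \citep{HL}, so Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:slope}
\int\EE\,(k\hat s)^2\,dt\le4r^2K .
\end{equation}

\emph{The offset.} Suppose first that $r\le1$, and let $\rho=\sqrt{1-r^2}$. With $x_i=\rho x+r\eta_i$, define
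\[
g_i(t)=v(x_i,t)-v(x,t)-r\,y(x,t)^\top\eta_i+(1-\rho)h_Y(x).
\]
By Lemma~\ref{lem:saddle}, $g_i$ is Lipschitz and $g_i\ge\Delta(x+r\eta_i)\ge0$. Its mean over $\eta_i$ is $G(x,t)$. For regular $t$,
\[
g_i'(t)=f(x_i,t)-f(x,t)-r\,a(x,t)^\top\eta_i .
\]
Squaring, and using Gaussian integration by parts in $\eta_i$ for the cross term, we find
\[
\EE\,g_i'(t)^2=2\mathcal E_\rho(t)-2r^2\,\EE[a^\top P_\rho a]+r^2\,\EE\|a\|^2\le2\mathcal E_\rho(t)+r^2\,\EE\|a\|^2,
\]
because $P_\rho$ is positive semidefinite. Apply Lemma~\ref{lem:sweep} to $g=\max_ig_i$. Since $g\ge D$, we have $0\le\hat u\le u$. Also $g\le\sum_ig_i$, and $(g')^2\le\sum_i(g_i')^2$ almost everywhere. Lemma~\ref{lem:energy} and $1-\rho\le r^2$ now give
\begin{equation}\label{eq:offset}
\int\EE\,\hat u^2\,dt\le4N\Bigl(\EE\int G\,d\mu_x+2\int\mathcal E_\rho\,dt+r^2K\Bigr)\le12Nr^2K .
\end{equation}
If $r>1$, apply Lemma~\ref{lem:sweep} to the constant $g=r\sum_i(h_Y(\eta_i)+h_Y(-\eta_i))\ge D$. This yields the bound $8NrK$, so $\int\EE\,\hat u^2\,dt\le12Nr^2K$ again. Part (i) follows from \eqref{eq:slope}, the triangle inequality in $L^2$, the estimate $(2+\sqrt{12N})^2\le30N$, and Markov's inequality.

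\emph{The lower bound.} We may assume $K>0$. The standard normal density is at most $(2\pi)^{-1/2}$, and $\omega(Z)=R/\sqrt{2\pi}$. So Theorem~\ref{thm:sharp} with $j=1$ gives a pipeline with $\int\EE\|a\|^2dt\ge0.9K$. At a regular pair, $(w^\top z(X)-f_0)/\sigma$ converges in law to $\CN(0,\|a\|^2)$ as $\sigma\to0$. Since $2\Phi(-k)<\Phi(-k/2)$ for $k\ge2$, we get $\liminf_{\sigma\to0}M^*/\sigma\ge k\|a\|/2$. Fatou's lemma and $0.9/4>1/5$ prove (ii).
\end{proof}

\section{An Application Pipeline: Dispatch with Many Generators.}

A system has $n$ clean and $n$ emitting generators, each of capacity $1/n$. The $i$-th unit of either kind has marginal cost $i/n$. An emitting unit releases one unit of carbon per unit of output and pays the price $t$ for it. Any mismatch between total output and the demand $x$ costs $2$ per unit. Thus $Y=[-2,2]$ and $R=1$ for every $n$. Fix irrational $x_0$ and $t$ with $|x_0-1|+|t|<1$, and let $\Sigma=\sigma^2$ be small.

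\paragraph{The single-basis certificate.}
For large $n$, the merit order near $x_0$ alternates between the two kinds of unit. The basis region has length $1/n$, so its exit probability tends to one. The sensitivity $a$ is $0$ or $1$, according to which kind is marginal, and neither value describes the system. As $n\to\infty$, the generation cost tends uniformly to $z_1^2/2+z_2^2/2+tz_2$, where $z_1$ and $z_2$ are the clean and emitting outputs. For $|x-1|+|t|<1$ the limits are
\[
f(x,t)=(x-t)/2,\qquad y(x,t)=(x+t)/2 .
\]
The cap $f_0+\sigma/2$ is therefore violated with probability tending to $\Phi(-1)\approx0.16$. Used outside its assumptions, the single-basis formula reports zero whenever a clean unit is marginal.

\paragraph{The multi-region certificate.}
Let $\eta_*=\max_i|\eta_i|$, and suppose that $k\sigma\max(1,\eta_*)<1-|x_0-1|-|t|$. In the limit, $\Delta(x)=(x-x_0)^2/4$, and moving $u$ units of output from clean to emitting generators costs $u^2$. With \eqref{eq:pass} this gives
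\[
\hat u=k\sigma\eta_*/2,\qquad\hat a=1/2,\qquad M=(1+\eta_*)\,k\sigma/2 .
\]
The normal is the correct aggregate emission rate, although no basis near $x_0$ has that rate. For $\beta=0.01$ we take $N=28$, and the median of $\eta_*$ is about $2.25$. With $k=6$, thirty solves certify a rate below $2\times10^{-9}$, at a median margin about $3.3$ times the one truly needed.

\section{Discussion.}

\paragraph{What the price does.}
Proposition~\ref{prop:valid} holds at every input and price, including $t=0$, and the auditor sees the resulting margin. Averaging is used only to prove that this margin is small, and Proposition~\ref{prop:fixed} shows that the average over prices cannot be dropped. The variation may come from a market. An operator can also introduce it, since a price drawn from $[0,\tau]$ raises the original cost $c^\top z$ by at most $\tau R$. The guarantee then concerns the priced pipeline. Equation \eqref{eq:pass} gives $\hat a$ a meaning for attribution: it is the rate at which a price change of size $h$ passes through to the shadow prices of the inputs.

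\paragraph{What ``size-free'' means.}
A physically larger system may have a larger $R$ or $\omega(Y)$, and Theorems~\ref{thm:sharp} and~\ref{thm:margin} show that this dependence is real. Once the ranges are fixed, the numbers of variables, constraints, features and basis regions play no further part, and neither does the conditioning of $A$.

\paragraph{What remains open.}
The certificate is an upper bound on the violation rate, not an estimate of it. Its margin is optimal in the worst case over pipelines, and it can be conservative for a particular one. We do not know whether the factor $N$ in Theorem~\ref{thm:margin} can be reduced. Mixed-integer pipelines would need a different argument, because their optimal cost need not be convex in the input.

\section{Conclusion.}

A linear pipeline can be arbitrarily sensitive at one input and one price. Over all inputs and prices, its sensitivity is limited by the intrinsic volumes of two ranges, and we have determined the limit exactly for minors of every order. The first of these constants also governs how much margin is needed to certify a rare violation when the noise crosses many basis regions. At a fixed confidence level, a fixed number of solves attains that margin up to a constant factor.

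\appendix
\begin{center}\textbf{\large APPENDIX}\end{center}

\noindent\textbf{Proof of Corollary~\ref{cor:spec}.}
Put $\Omega=\omega(Y)\omega(Z)$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $J$. By the Cauchy--Binet formula, $\|\wedge^jJ\|^2$ is the $j$-th elementary symmetric function of the $s_i^2$, so it is at least $s_j^{2j}$. The Alexandrov--Fenchel inequalities \citep[Chapter 7]{Sch} imply that the sequence $j!\,\IV_j$ is log-concave. Since $\IV_0=1$, this gives the Chevet--McMullen bound $\IV_j\le\IV_1^j/j!$. Theorem~\ref{thm:minors} then yields
\[
\EE\,s_j^{2j}\le\frac{\Omega^j}{(j!)^2}\le\Bigl(\frac{e^2\Omega}{j^2}\Bigr)^j .
\]
By Markov's inequality, $s_j^2>2e^2\Omega/(\delta j^2)$ has probability at most $(\delta/2)^j$, and these probabilities sum to at most $\delta$. The claim follows from $2e^2<15$ and $J\Sigma J^\top\preceq\sigma^2JJ^\top$. \hfill$\square$

\end{document}
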